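\documentclass[11pt,reqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rad}{\mathsf{R}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\DeclareMathOperator{\diag}{Diag}

\title{The convergence radius of the Sinkhorn--Newton method\\ for entropic optimal transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the worst-case convergence radius of the undamped Sinkhorn--Newton method. For an $n\times m$ transport problem with regularization strength $\eps$, the method converges quadratically from every point within maximum-norm distance $\eps/(20\sqrt{\min\{n,m\}})$ of the dual solution, for all costs and all positive marginals. We construct non-convergent iterations which show that this radius is optimal up to an absolute constant. For the quadratic cost on $[0,1]^d$ we obtain a radius of order $\eps^{1+d/4}$, independent of the mesh and of the marginals, and we show that this exponent is optimal for $d\ge2$.
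\end{abstract}

\section{Introduction}

Entropic regularization turns discrete optimal transport into a matrix scaling problem, which since the work of Cuturi \cite{Cuturi} is usually solved by the Sinkhorn--Knopp iteration \cite{SK}. That iteration slows down as the regularization strength $\eps$ decreases. Brauer, Clason, Lorenz and Wirth \cite{BCLW} therefore applied Newton's method to the logarithms of the scaling factors. Their main theorem bounds the affine covariant Lipschitz constant of the Jacobian at a plan $P$, for increments of $\ell_\infty$-norm at most one, by
\begin{equation}\label{eq:old}
\omega\le(\e^{1/\eps}-1)\left(1+2\e^{1/\eps}\,
\frac{\max\{\norm{P\one}_\infty,\norm{P^\top\one}_\infty\}}{\min_{ij}P_{ij}}\right).
\end{equation}
The standard theory \cite{Deuflhard} then gives quadratic convergence in a ball of radius of order $1/\omega$, and the radius obtained from \eqref{eq:old} is exponentially small in $1/\eps$. There are by now box-constrained \cite{CMTV}, sparsified \cite{TangEtAl,TangQiu}, truncated \cite{Kemertas} and subspace \cite{Chhaibi} Newton methods for this problem. For the plain iteration, the best explicit convergence regions we know of come from generalized self-concordance \cite{SunTranDinh,Doikov}. They depend on the smallest positive eigenvalue of the Jacobian, which can again be exponentially small.

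\subsection{Our contribution}

We replace \eqref{eq:old} by an estimate in which neither the smallest entry nor a spectral gap appears. It involves only the number $\kappa$ of groups of similar rows of the plan. This number is at most $\min\{n,m\}$, and it is $O(\eps^{-d/2})$ for the quadratic cost on $[0,1]^d$. For increments of size at most $\eps$ we get $\omega=O(\kappa/\eps)$. This order is optimal, so the standard theory cannot give a worst-case radius better than $\eps/\kappa$. Our main result is that the true worst-case radius is of the larger order $\eps/\sqrt\kappa$. To prove convergence, we measure the error in a norm built from a random walk on the plan; in this norm the quadratic estimate has an absolute constant. To prove optimality, we construct problems for which the iteration, in exact arithmetic, never converges.

Section~\ref{sec:method} recalls the method, states the results and compares them with earlier ones. Section~\ref{sec:examples} evaluates the radius for general and for geometric costs. The two main theorems are proved in Sections~\ref{sec:proof1} and~\ref{sec:proof2}, and Section~\ref{sec:conclusion} lists what remains open.

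\subsection{Notation}

Exponentials, logarithms, squares, absolute values and inequalities of vectors and matrices are taken entrywise, $\odot$ is the entrywise product, and $\one$ is a vector or matrix of ones. We write $\norm{X}_\infty=\max_{ij}\abs{X_{ij}}$. For $y=(f,g)\in\R^n\times\R^m$, let $(f\oplus g)_{ij}=f_i+g_j$ and
\[
\norm{y}:=\norm{f\oplus g}_\infty .
\]
We identify pairs that differ by a multiple of $(\one,-\one)$. On this quotient, $\norm{\cdot}$ agrees with the $\ell_\infty$-norm up to a factor of two.

For a matrix $P$ with positive entries, $\Pi_P$ is the orthogonal projection onto the space of matrices $f\oplus g$ with respect to the inner product $\sum_{ij}P_{ij}X_{ij}Y_{ij}$. Thus $\Pi_PH=0$ if and only if all row and column sums of $P\odot H$ vanish. We regard the entries of a matrix as the edges of the complete bipartite graph on its rows and columns.

\section{Sinkhorn--Newton method}\label{sec:method}

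We fix the problem in Section~\ref{sec:setting} and write the Newton step as a projection in Section~\ref{sec:algorithm}. The results follow in Section~\ref{sec:results} and are discussed in Section~\ref{sec:relation}.

\subsection{Problem setting}\label{sec:setting}

Let $a\in\R^n$ and $b\in\R^m$ be probability vectors with positive entries, let $C\in\R^{n\times m}$, and let $\eps>0$. Among the nonnegative matrices with row sums $a$ and column sums $b$, the functional $\sum_{ij}P_{ij}(C_{ij}+\eps\log P_{ij}-\eps)$ has a unique minimizer $P^*$. Set
\[
P(y):=\exp\bigl(-(C+f\oplus g)/\eps\bigr),\qquad
F(y):=\begin{pmatrix}a-P(y)\one\\ b-P(y)^\top\one\end{pmatrix}.
\]
Then $F$ has a unique zero $y^*$ in the quotient space, and $P^*=P(y^*)$; see \cite{Cuturi,BCLW}.

\subsection{Algorithm}\label{sec:algorithm}

The method of \cite{BCLW} is the full-step iteration
\begin{equation}\label{eq:newton}
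J_F(y^k)(y^{k+1}-y^k)=-F(y^k),\qquad
J_F(y)=\frac1\eps\begin{bmatrix}\diag(P(y)\one)&P(y)\\P(y)^\top&\diag(P(y)^\top\one)\end{bmatrix}.
\end{equation}
Put $P^k:=P(y^k)$ and $X^k:=\log P^k-\log P^*$, so that $\norm{y^k-y^*}=\eps\norm{X^k}_\infty$. Equation \eqref{eq:newton} says that
\begin{equation}\label{eq:Q}
Q^k:=P^k\odot(\one+X^{k+1}-X^k)\quad\text{has row sums $a$ and column sums $b$.}
\end{equation}
Equivalently,
\begin{equation}\label{eq:proj}
X^{k+1}-X^k=\Pi_{P^k}\bigl(\e^{-X^k}-\one\bigr).
\end{equation}
In particular, the iteration is defined for every starting point. The \emph{convergence radius} $\rad$ of a problem is the supremum of all $\varrho\ge0$ such that $\norm{y^0-y^*}\le\varrho$ implies $y^k\to y^*$.

\subsection{Convergence radius}\label{sec:results}

For a positive matrix $P$, let $\pi_i$ be its $i$th row, normalized to sum to one. A nonempty set $S$ of rows is a \emph{cluster} if
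\[
\norm{\pi_i-\pi_{i'}}_1\le1\qquad\text{for all }i,i'\in S.
\]
Let $\kappa(P)$ be the least number of clusters that partition the rows of $P$, or the corresponding number for $P^\top$ if that is smaller. Single rows are clusters, so $\kappa(P)\le\min\{n,m\}$. We begin with the quantity estimated in \eqref{eq:old}.

\begin{proposition}\label{prop:omega}
For all $y$ and $\tilde y$,
\[
\bigl\lVert J_F(y)^{-1}[J_F(y)-J_F(\tilde y)](y-\tilde y)\bigr\rVert
\le12\,\kappa(P(y))\,\bigl(\e^{\norm{y-\tilde y}/\eps}-1\bigr)\norm{y-\tilde y}.
\]
For $\norm{y-\tilde y}\le\eps$, the right-hand side is at most $\omega\norm{y-\tilde y}^2$ with $\omega=21\kappa(P(y))/\eps$.
\end{proposition}

\begin{remark}\label{rem:omega}
The order of $\omega$ cannot be improved. Let $\Psi=(f-\tilde f)\oplus(g-\tilde g)$ and $P=P(y)$. Since $P(\tilde y)=P\odot\e^{\Psi/\eps}$, the left-hand side above equals
\begin{equation}\label{eq:omega}
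\bigl\lVert\Pi_P\bigl((\e^{\Psi/\eps}-\one)\odot\Psi\bigr)\bigr\rVert_\infty .
\end{equation}
Take $n=m$ even. Let $P$ equal one on the path formed by the entries $(i,i)$ and $(i+1,i)$, and let its other entries tend to zero. Then $\Pi_P$ tends to interpolation on this path. The conditions $\Psi_{ii}=(-1)^i\delta$ and $\Psi_{i+1,i}=0$ give $\norm{\Psi}_\infty=\delta$. The $(1,n)$ entry of the projection in \eqref{eq:omega} then tends to $n\delta\sinh(\delta/\eps)\ge n\delta^2/\eps$.
\end{remark}

Nevertheless, the method converges from distances much larger than $1/\omega$.

\begin{theorem}\label{thm:main}
Let $\vartheta$ be either of the two numbers
\[
\text{\upshape(i)}\quad 5\sqrt{\kappa(P^*)}\,\frac{\norm{y^0-y^*}}{\eps},
\qquad\qquad
\text{\upshape(ii)}\quad 5\sqrt{\kappa(P^0)}\,\frac{\norm{y^1-y^0}}{\eps}.
\]
If $\vartheta\le\frac14$, then
\[
\norm{y^k-y^*}\le\eps\,\vartheta^{2^k}\qquad\text{for all }k\ge0 .
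\]
In particular, $\rad\ge\eps/(20\sqrt{\kappa(P^*)})$.
\end{theorem}

Alternative (ii) does not refer to the solution, so it can be tested during the iteration with any upper bound for $\kappa$. The next theorem shows that the square root is the correct dependence.

\begin{theorem}\label{thm:sharp}
\leavevmode
\begin{enumerate}
\item[\upshape(i)] There are absolute constants $c_0$ and $n_0$ such that, for all $n,m\ge n_0$ and all $\eps>0$, some $n\times m$ problem has
\[
\rad\le c_0\,\eps/\sqrt{\min\{n,m\}} .
\]
\item[\upshape(ii)] Let $d\ge2$ and $r\in\{1,2\}$. There is a constant $c_d$ such that, for all sufficiently small $\eps$, some problem with points $x_i,x_j'\in[0,1]^d$ and cost $C_{ij}=\norm{x_i-x_j'}_2^r$ has
\[
\rad\le c_d\,\eps\,\bigl(\eps\log(1/\eps)\bigr)^{d/(2r)} .
\]
\end{enumerate}
In both cases there is a starting point within the stated distance of $y^*$ for which the iterates are bounded and $\norm{y^k-y^*}\ge\eps$ for infinitely many $k$.
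\end{theorem}

Proposition~\ref{prop:omega} and Theorem~\ref{thm:main} are proved in Section~\ref{sec:proof1}, and Theorem~\ref{thm:sharp} in Section~\ref{sec:proof2}.

\subsection{Relation to earlier estimates}\label{sec:relation}

Let $\lambda_{\min}$ be the smallest positive eigenvalue of $\eps J_F(y^*)$. The criterion of Sun and Tran-Dinh \cite{SunTranDinh} compares the Newton decrement with $\sqrt{\lambda_{\min}}$, which for balls in $\norm{\cdot}$ amounts to a radius of order $\eps\sqrt{\lambda_{\min}}$. The matrix $\eps J_F(y^*)$ has trace two, so $\lambda_{\min}\le2/(n+m-1)$. Up to an absolute factor, the radius in Theorem~\ref{thm:main} is therefore never smaller. It can be exponentially larger: for $n=m=2$, uniform marginals and $C_{ij}=\abs{i-j}$, the eigenvalue is of order $\e^{-1/\eps}$. For the Sinkhorn--Knopp iteration, He \cite{He} gives global linear rates in terms of the spectral gap, and Chizat, Delalande and Va\v skevi\v cius \cite{CDV} give linear rates with polynomial dependence on $\eps$ under assumptions on a marginal. Theorem~\ref{thm:main} is local, but needs neither kind of hypothesis.

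Several ingredients of our proofs are classical. Weighted least-squares projections are bounded independently of the weights \cite{Stewart,BenTalTeboulle}, and for networks the bound comes from spanning trees \cite{Vavasis}. This would already give Proposition~\ref{prop:omega} with $\min\{n,m\}$ in place of $\kappa$. Kemertas, Farahmand and Jepson \cite{Kemertas} interpret the Newton system through the Markov chain of the plan, and solving Poisson's equation by return times is standard \cite{GlynnMeyn}. Closing a quadratic estimate in a norm of BMO type is an idea we take from Koch and Tataru \cite{KochTataru} and Tevzadze \cite{Tevzadze}. What gives $\sqrt\kappa$ here is the combination of the return-time norms of all clusters into a single norm.

\section{Examples}\label{sec:examples}

\subsection{Dependence on the problem dimension}

For arbitrary costs, Theorems~\ref{thm:main} and~\ref{thm:sharp} determine the worst case up to a constant. For $n,m\ge n_0$ and every $\eps>0$,
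\[
\frac{\eps}{20\sqrt{\min\{n,m\}}}\ \le\ \inf_{a,b,C}\rad\ \le\ \frac{c_0\,\eps}{\sqrt{\min\{n,m\}}}.
\]
For geometric costs the dimensions $n$ and $m$ drop out. Iteration counts nearly independent of the mesh were observed numerically in \cite[Sec.~3.3]{BCLW}. The following corollary proves mesh independence for the local phase.

\begin{corollary}\label{cor:mesh}
Let $x_i,x_j'\in[0,1]^d$ be arbitrary points, and suppose that one of the following holds:
\begin{enumerate}
\item[\upshape(i)] $\abs{C_{ij}-C_{i'j}}\le L\norm{x_i-x_{i'}}_2$ for all $i,i',j$, with $L>0$, and $\bar\kappa:=\lceil3L\sqrt d/\eps\rceil^d$;
\item[\upshape(ii)] $C_{ij}=\norm{x_i-x_j'}_2^2$, and $\bar\kappa:=\lceil\sqrt{2d/\eps}\,\rceil^d$.
\end{enumerate}
Then $\kappa(P(y))\le\bar\kappa$ for every $y$. Hence $\rad\ge\eps/(20\sqrt{\bar\kappa})$ for all $n$, $m$, $a$ and $b$.
\end{corollary}

\begin{proof}
We have $\pi_i(j)\propto\exp(-(C_{ij}+g_j)/\eps)$. In case (i), divide $[0,1]^d$ into $\bar\kappa$ cubes of diameter at most $\eps/(3L)$. If $x_i$ and $x_{i'}$ lie in the same cube, then $\pi_i\ge\e^{-2/3}\pi_{i'}\ge\frac12\pi_{i'}$, and so $\norm{\pi_i-\pi_{i'}}_1\le1$.

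In case (ii) we use Minty's change of variables \cite{Minty}, which was applied to entropic transport in \cite{CPT}. Let $\bar x_i=\sum_j\pi_i(j)x_j'$ and $z_i=(x_i+\bar x_i)/2\in[0,1]^d$. Pinsker's inequality, applied in both directions, gives
\[
\norm{\pi_i-\pi_{i'}}_1^2\le\sum_j\bigl(\pi_i(j)-\pi_{i'}(j)\bigr)\log\frac{\pi_i(j)}{\pi_{i'}(j)}
=\frac2\eps\langle x_i-x_{i'},\bar x_i-\bar x_{i'}\rangle\le\frac2\eps\norm{z_i-z_{i'}}_2^2 .
\]
Divide $[0,1]^d$ into $\bar\kappa$ cubes of diameter at most $\sqrt{\eps/2}$, and group the rows according to the cube containing $z_i$.
\end{proof}

\subsection{Dependence on the regularization strength}

For fixed $n$ and $m$, the radius is at least a constant times $\eps$. Uniformly over all meshes, Corollary~\ref{cor:mesh} gives the order $\eps^{1+d/2}$ for the Euclidean distance and $\eps^{1+d/4}$ for its square. By Theorem~\ref{thm:sharp}(ii), both exponents are optimal when $d\ge2$. In the mesh refinement experiment of \cite{BCLW}, the cost is quadratic, $d=1$ and $\eps=10^{-3}$. There $\bar\kappa=45$, so $\rad\ge\eps/135$ on every mesh, whereas the right-hand side of \eqref{eq:old} exceeds $\e^{2000}$.

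\section{Proof of Theorem \ref{thm:main}}\label{sec:proof1}

Fix a positive matrix $P$, and write $\Pi=\Pi_P$ and $\kappa=\kappa(P)$. After transposing if necessary, the rows are partitioned into $\kappa$ clusters.

Let $(\zeta_t)_{t\ge0}$ be the random walk on the rows and columns that leaves each vertex along an entry chosen with probability proportional to its value in $P$. Let $\mathcal P$ be its transition operator, and let $e_t$ be the entry joining $\zeta_{t-1}$ and $\zeta_t$. For a cluster $S$, put $\tau=\min\{t\ge1:\zeta_t\in S\}$ and
\[
N_S(H):=\max_z\ \E_z\sum_{t=1}^{\tau}\abs{H_{e_t}},\qquad H\in\R^{n\times m},
\]
where the starting vertex $z$ ranges over all rows and columns. The chain is finite and irreducible, so $\E_z\tau<\infty$ and $N_S$ is a norm.

\begin{lemma}\label{lem:cluster}
If $S$ is a cluster and $X=\Pi H$, then $\norm{X}_\infty\le6N_S(H)$ and $N_S(X^2)\le10N_S(H)^2$.
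\end{lemma}

\begin{proof}
Let $K=N_S(H)$. Write $X_{ij}=\phi(i)-\phi(j)$ with a function $\phi$ on the vertices, and put $\rho=\phi-\mathcal P\phi$. The matrices $P\odot X$ and $P\odot H$ have the same row and column sums. Hence $\rho(z)=\pm\E_zX_{e_1}=\pm\E_zH_{e_1}$, and the Markov property gives
\begin{equation}\label{eq:rho}
\E_z\sum_{t=0}^{\tau-1}\abs{\rho(\zeta_t)}\le K .
\end{equation}
By Dynkin's formula, $\abs{\phi(z)-\E_z\phi(\zeta_\tau)}\le K$ for all $z$.

Let $o=\max_S\phi-\min_S\phi$. For $i\in S$ we have $\E_i\phi(\zeta_\tau)=\sum_j\pi_i(j)\,\E_j\phi(\zeta_\tau)$, and the numbers $\E_j\phi(\zeta_\tau)$ lie in an interval of length $o$. Since $S$ is a cluster, $\E_i\phi(\zeta_\tau)$ varies by at most $o/2$ over $i\in S$. Thus $o\le2K+o/2$, that is, $o\le4K$. After adding a constant to $\phi$, we have $\abs\phi\le2K$ on $S$ and therefore $\abs\phi\le3K$ everywhere. This proves the first bound.

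For the second, note that
\[
\E_zX_{e_1}^2=\E_z\bigl(\phi(\zeta_1)-\phi(z)\bigr)^2=\bigl(\mathcal P(\phi^2)-\phi^2\bigr)(z)+2\phi(z)\rho(z).
\]
Summing along the walk and using Dynkin's formula and \eqref{eq:rho}, we obtain
\[
\E_z\sum_{t=1}^\tau X_{e_t}^2=\E_z\phi(\zeta_\tau)^2-\phi(z)^2+2\,\E_z\sum_{t=0}^{\tau-1}\phi(\zeta_t)\rho(\zeta_t)\le4K^2+6K^2.\qedhere
\]
\end{proof}

The number $N_S(\one)$ is an expected return time and may be arbitrarily large. We therefore allow different parts of a matrix to use different clusters, and define
\[
N(H):=\inf\Bigl\{\sum_lN_{S_l}(H_l):\ H=\sum_lH_l,\ \text{each $S_l$ a cluster}\Bigr\},
\qquad [X]:=N(X^2)^{1/2},
\]
where the sums are finite. Clearly $N$ is homogeneous and subadditive. It is also monotone: if $\abs G\le\abs H$, then $G=\Theta\odot H$ with $\abs\Theta\le\one$, and multiplying each $H_l$ by $\Theta$ shows $N(G)\le N(H)$. Applying $N$ to $2\abs{X\odot Y}\le sX^2+s^{-1}Y^2$ and optimizing over $s>0$ gives
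\begin{equation}\label{eq:CS}
N(X\odot Y)\le[X]\,[Y],\qquad\text{and hence}\qquad[X+Y]\le[X]+[Y].
\end{equation}

\begin{lemma}\label{lem:norm}
For every matrix $H$,
\[
N(H)\le2\kappa\norm{H}_\infty,\qquad\norm{\Pi H}_\infty\le6N(H),\qquad[\Pi H]\le\sqrt{10}\,N(H).
\]
\end{lemma}

\begin{proof}
Partition the rows into clusters $S_1,\dots,S_\kappa$, and let $H_l$ agree with $H$ on the rows in $S_l$ and vanish elsewhere. Up to the return time to $S_l$, only the first and the last step of the walk can touch $S_l$. Hence $N_{S_l}(H_l)\le2\norm{H}_\infty$, which gives the first bound.

Now let $H=\sum_lH_l$ be any decomposition into nonzero terms, with clusters $S_l$. Put $K_l=N_{S_l}(H_l)$ and $X_l=\Pi H_l$. Lemma~\ref{lem:cluster} gives $\norm{\Pi H}_\infty\le6\sum_lK_l$. By the Cauchy--Schwarz inequality, $(\Pi H)^2\le(\sum_lK_l)\sum_lX_l^2/K_l$, so
\[
N\bigl((\Pi H)^2\bigr)\le\Bigl(\sum_lK_l\Bigr)\sum_l\frac{N_{S_l}(X_l^2)}{K_l}\le10\Bigl(\sum_lK_l\Bigr)^2 .
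\]
Taking the infimum over all decompositions completes the proof.
\end{proof}

In particular,
\begin{equation}\label{eq:linear}
\norm{\Pi_PH}_\infty\le12\,\kappa(P)\norm{H}_\infty
\qquad\text{and}\qquad[X]\le\sqrt{2\kappa}\,\norm{X}_\infty .
\end{equation}
Proposition~\ref{prop:omega} follows from the first inequality and \eqref{eq:omega}. The next lemma contains the nonlinear step. Its term $Z\odot Y$ will account for the change of the weights during the iteration.

\begin{lemma}\label{lem:step}
Suppose that $Y=\Pi H$, that $\abs H\le1.1\,\bigl(\tfrac12X^2+\abs{Z\odot Y}\bigr)$, and that $[Z]\le0.1$. Then, with $s=\sqrt{10}\,[X]$,
\[
\sqrt{10}\,[Y]\le s^2\qquad\text{and}\qquad\norm{Y}_\infty\le0.6\,s^2 .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:CS} and Lemma~\ref{lem:norm}, $N(H)\le0.55[X]^2+0.11[Y]\le0.55[X]^2+0.35N(H)$. Hence $N(H)\le[X]^2=s^2/10$, and Lemma~\ref{lem:norm} gives both claims.
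\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) Take $P=P^*$. We show by induction that
\[
\sqrt{10}\,[X^k]\le\vartheta^{2^k},\qquad\norm{X^k}_\infty\le\min\{0.05,\ 0.6\,\vartheta^{2^k}\}.
\]
For $k=0$ this follows from \eqref{eq:linear} and the definition of $\vartheta$. Let $X=X^k$ and $Y=X^{k+1}$. By \eqref{eq:Q}, we have $\Pi\bigl(\e^X\odot(\one+Y-X)-\one\bigr)=0$. Since $\Pi Y=Y$, this means that $Y=\Pi H$ with
\[
H=\bigl(\one-\e^X+X\odot\e^X\bigr)-(\e^X-\one)\odot Y .
\]
As $\e^{0.05}\le1.1$ and $[X]\le0.1$, Taylor's formula shows that Lemma~\ref{lem:step} applies with $Z=X$. Because $0.6\,\vartheta^2\le0.05$, the lemma completes the induction.

(ii) Take $P=P^0$, and put $\Delta^k=X^{k+1}-X^k$ and $Z^k=X^k-X^0$. We show by induction that
\[
\sqrt{10}\,[\Delta^k]\le\vartheta^{2^k},\qquad\norm{\Delta^k}_\infty\le0.6\,\vartheta^{2^k}.
\]
For $k=0$ this holds as before, and moreover $\norm{\Delta^0}_\infty\le0.05$ and $[\Delta^0]\le\sqrt2/20$. Suppose that it holds up to $k$. Since $\sum_{l\ge1}\vartheta^{2^l}\le1/15$, we get $\norm{Z^k}_\infty,\norm{Z^{k+1}}_\infty\le0.09$ and $[Z^{k+1}]\le0.1$. The matrices $Q^{k+1}$ and $Q^k$ have the same row and column sums, so $\Delta^{k+1}=\Pi H$ with
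\[
-H=\bigl(\e^{Z^{k+1}}-\e^{Z^k}\odot(\one+\Delta^k)\bigr)+(\e^{Z^{k+1}}-\one)\odot\Delta^{k+1}.
\]
As $\e^{0.09}\le1.1$, Lemma~\ref{lem:step} applies with $(X,Y,Z)=(\Delta^k,\Delta^{k+1},Z^{k+1})$ and completes the induction. Hence $P^k$ converges. By \eqref{eq:Q} its limit has marginals $a$ and $b$, so $X^k\to0$. Finally, $\norm{X^k}_\infty\le\sum_{l\ge k}0.6\,\vartheta^{2^l}\le\vartheta^{2^k}$.
\end{proof}

\section{Proof of Theorem \ref{thm:sharp}}\label{sec:proof2}

We first construct a network with eight arcs on which Newton's method has a trapping region that does not contain the solution. We then embed this network into a transport plan and attach a path with $4M$ edges. In the first step, errors of size $\delta$ along the path add up to about $M\delta^2$, and this pushes the network into its trapping region. Throughout,
\[
h(x):=\e^{-x}-1+x\ge0 .
\]

\subsection{A network with a trapping region}

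Let $\mathcal G$ be the directed graph on seven vertices in which two vertices $A$ and $B$ are joined by three internally disjoint paths:
\begin{itemize}
\item a path of two arcs $\alpha_+,\beta_+$, directed from $B$ to $A$;
\item a path of two arcs $\alpha_-,\beta_-$, directed from $A$ to $B$;
\item a path of four arcs, of which $p_+,q_+$ point towards $B$ and $p_-,q_-$ point towards $A$.
\end{itemize}
We use the same letters for the coordinates of a vector $\ell\in\R^8$. For a function $\xi$ on the vertices, let $(\nabla\xi)_e$ be its value at the tail of $e$ minus its value at the head. Define $\Lambda:\R^8\to\R^2$ by
\[
(\Lambda\ell)_\pm=\alpha_\pm+\beta_\pm\pm\sigma,\qquad\sigma:=p_++q_+-p_--q_- .
\]
The rows of $\Lambda$ form a cycle basis, so $\ker\Lambda=\operatorname{ran}\nabla$ and $\ker\nabla^\top=\operatorname{ran}\Lambda^\top$.

Let $D$ be a large integer, and let $\eta$ be a number with $1/\eta\in[4D,4D+2]$, to be fixed below. For $t=(t_+,t_-)$ define $w(t)=w(0)+\Lambda^\top t\in\R^8$ by
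\[
w_{\alpha_\pm}=t_\pm-1,\qquad w_{\beta_\pm}=t_\pm,\qquad w_{p_\pm}=w_{q_\pm}=1+\eta+t_\pm-t_\mp .
\]
Let $t^*>1$ solve $t^*(t^*-1)=\e^{-2D}$, and put
\[
\ell^*:=\log w(t^*,t^*),\qquad
\mathcal A:=\ell^*+\operatorname{ran}\nabla=\{\ell:\ \alpha_\pm+\beta_\pm\pm\sigma=-2D\}.
\]
The Newton map $\Phi:\mathcal A\to\mathcal A$ of the network is $\Phi(\ell)=\ell+\nabla\xi$, where
\begin{equation}\label{eq:core}
\nabla^\top\bigl(\e^\ell\odot(\one+\nabla\xi)-\e^{\ell^*}\bigr)=0 .
\end{equation}
It is well defined and continuous because $\mathcal G$ is connected. Equivalently,
\begin{equation}\label{eq:coret}
\Phi(\ell)=\ell-\one+\e^{-\ell}\odot w(t),\qquad\text{where $t$ solves}\quad\Lambda\bigl(\e^{-\ell}\odot w(t)\bigr)=(2,2).
\end{equation}

In this subsection, the constants in $O(\cdot)$ are absolute. We write $\approx$, $\lesssim$ and $\gtrsim$ for relations that hold up to an additive error of at most $D^{O(1)}\e^{-D/4}$. Such errors may be summed over $O(D)$ steps.

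\paragraph{An estimate for $t$.}
Let $\bar t\in\{0,1\}^2$. Put $\iota_\pm=\beta_\pm$ if $\bar t_\pm=0$, and $\iota_\pm=\alpha_\pm$ if $\bar t_\pm=1$. These are the two arcs on which $w(\bar t)$ vanishes. If the other six coordinates of $\ell$ are at least $-2\log D$, then
\begin{equation}\label{eq:t}
\abs{t_\pm-\bar t_\pm}\le O(D^2)\exp\bigl(\tfrac12\iota_\pm+\tfrac12\max\{\iota_+,\iota_-\}\bigr).
\end{equation}
Indeed, $\bar t$ solves the linear system in \eqref{eq:coret} with a residual $O(D^2)$, and the matrix of that system is $\Lambda\diag(\e^{-\ell})\Lambda^\top$. Testing with $t-\bar t$ gives $\sum_\pm\e^{-\iota_\pm}(t_\pm-\bar t_\pm)^2\le O(D^2)\norm{t-\bar t}_2$. This implies first $\norm{t-\bar t}_2\le O(D^2)\e^{\max\{\iota_+,\iota_-\}}$ and then \eqref{eq:t}.

\paragraph{Choice of $\eta$.}
The map $\psi(x)=x-1-\e^{-x}$ is an increasing bijection of $\R$. Define $\gamma_0=-4D$ and $\gamma_j=\psi^{-1}(\gamma_{j-1})$, so that
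\[
\gamma_j-\gamma_{j-1}=1+\e^{-\gamma_j}.
\]
Then $\gamma_1=-\log D+O(1)$. All increments exceed one, and an increment ending at a nonnegative value is at most two. Summing a geometric series over the nonnegative values gives $j-1+\gamma_1\le\gamma_j\le j+3$ for $j\ge1$.

As $1/\eta$ runs through $[4D,4D+2]$, the right-hand side of \eqref{eq:tune} below covers an interval of length more than two, located at $5D+O(\log D)$. We can therefore fix $\eta$ and an integer $J=5D+O(\log D)$ such that
\begin{equation}\label{eq:tune}
\gamma_J=-3D+2\Bigl(\frac1\eta+\log\eta\Bigr)-2\Bigl(\log(2+\eta)-\frac1{2+\eta}\Bigr).
\end{equation}
We also record that
\begin{equation}\label{eq:expand}
\prod_{j=1}^J\psi'(\gamma_j)\le(1+\e^{-\gamma_1})\exp\Bigl(\sum_{j=2}^J\e^{-\gamma_j}\Bigr)
=(1+\e^{-\gamma_1})\,\e^{\gamma_J-\gamma_1-J+1}=O(D^2).
\end{equation}

Let $\Omega_+$ be the set of all $\ell\in\mathcal A$ with
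\[
\abs{\alpha_+-\gamma_J}\le D^{-4},\qquad p_+,q_+\in[\log\eta-1,\,D/4],\qquad\beta_-,p_-,q_-\in[-1,\,3.1D].
\]
These six numbers are affine coordinates on $\mathcal A$, so $\Omega_+$ is a compact box. Let $\Omega_-$ be the box obtained by exchanging the indices $+$ and $-$. Interiors are taken relative to $\mathcal A$.

\begin{lemma}\label{lem:trap}
If $D$ is large enough and $T=J+1+D$, then $\Phi^T(\Omega_\pm)\subset\operatorname{int}\Omega_\mp$.
\end{lemma}

\begin{proof}
By symmetry we may start in $\Omega_+$.

\emph{The first $J$ steps.}
We claim that $t\approx\bar t:=(0,1)$ in each of these steps. Suppose that this holds in the first $k\le J$ steps. Let $e$ be one of the arcs $\beta_-,p_\pm,q_\pm$, so that $w_e(\bar t)\in\{1,\eta,2+\eta\}$. By \eqref{eq:coret}, the variable $x=\ell_e-\log w_e(\bar t)$ obeys $x_{l+1}\approx h(x_l)$, and $x_0\ge-2$. We have
\[
h\le4.5\ \text{ on }[-2,3],\qquad h(x)\le x-0.95\ \text{ for }x\ge3,\qquad h(x)\le0.7\abs x\ \text{ on }[-\tfrac12,3].
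\]
Consequently
\begin{equation}\label{eq:relax}
-2\le x_k\le\max\{x_0-0.9k,\,5\},\qquad\text{and}\qquad x_k\approx0\ \text{ if }k\ge4.9D .
\end{equation}
The coordinate $\alpha_+$ is updated to $\approx\psi(\alpha_+)$. Within distance $1/D$ of $\gamma_j$ we have $\psi'\le\e^{1/D}\psi'(\gamma_j)$. By \eqref{eq:expand}, errors in $\alpha_+$ are thus amplified by at most $O(D^2)$, and after $k$ steps
\[
\alpha_+=\gamma_{J-k}+O(D^{-2}).
\]
If $k<J$, it follows that $\alpha_+=5D-k+O(\log D)$ and that all six coordinates considered so far are at least $-2\log D$. The remaining two satisfy
\begin{align*}
\beta_+&=-2D-\alpha_+-\sigma\le-7D+k+2\max\{3.1D-0.9k,0\}+O(\log D)\le-0.7D,\\
\alpha_-&=-2D-\beta_-+\sigma\le-1.5D+O(\log D)\le-0.7D.
\end{align*}
So \eqref{eq:t} gives $t-\bar t=O(D^2\e^{-0.7D})$ in the next step, uniformly in $k$. This proves the claim. After $J$ steps,
\[
\alpha_+=-4D+O(1),\qquad\beta_-\approx0,\qquad p_+,q_+\approx\log\eta,\qquad p_-,q_-\approx\log(2+\eta),
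\]
and therefore $\beta_+=2D+O(\log D)$ and $\alpha_-=-2D+O(\log D)$.

\emph{The next step.}
Now \eqref{eq:t} gives $t\approx(1,1)$. By \eqref{eq:coret}, the new values are
\[
p_+,q_+\approx\frac1\eta+\log\eta,\qquad p_-,q_-\approx\log(2+\eta)-\frac1{2+\eta},\qquad\beta_-\approx0,\qquad\beta_+=2D+O(\log D).
\]
In particular $p_-,q_-\in(0,1)$. By \eqref{eq:tune}, $\alpha_-=-2D-\beta_-+\sigma\approx\gamma_J+D$.

\emph{The last $D$ steps.}
Let $\mu=\min\{p_-,q_-\}$. We claim that each of these steps lowers each of $\alpha_-,\beta_+,p_+,q_+$ by $\approx1$, and that throughout
\begin{equation}\label{eq:coarse}
\mu\ge\log\eta-\tfrac12,\qquad p_-+q_-\le3 .
\end{equation}
Suppose that this holds for $k<D$ steps. Then $\alpha_-,\beta_+,p_+,q_+\ge D/2$, and the equations of $\mathcal A$ give $\alpha_+\le-2D$ and $\beta_-=-k+O(\log D)$. By \eqref{eq:t} with $\bar t=(1,0)$, we have $t_+\approx1$ and $\abs{t_-}\le D^{O(1)}$. Hence the four large coordinates again decrease by $\approx1$.

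Put $u=w_{p_-}(t)\approx\eta+t_-$ and $G=\e^{-p_-}+\e^{-q_-}\le2\e^{-\mu}$. The equation with index $-$ in \eqref{eq:coret} reads
\[
t_-\e^{-\beta_-}+uG\approx2 .
\]
If $t_-\ge0$, then $u\gtrsim\eta$ and $uG\lesssim2$. If $t_-<0$, then $u\gtrsim\e^\mu$ and $uG\lesssim2\eta\e^{-\mu}$. Since $x-1+u\e^{-x}=\log u+h(x-\log u)\ge\log u$, the new value of $\mu$ is $\gtrsim\min\{\mu,\log\eta\}$. Summing the errors gives $\mu\gtrsim\log\eta$ at all times up to $k+1$. Therefore $uG\lesssim2$ in both cases. The sum $p_-+q_-$ changes by $uG-2$ in each step and starts below two, so \eqref{eq:coarse} persists. This proves the claim.

After these $D$ steps we have $\alpha_-\approx\gamma_J$, $\beta_+=D+O(\log D)$ and $p_+,q_+=3D+O(\log D)$, and \eqref{eq:coarse} holds. This is an interior point of $\Omega_-$.
\end{proof}

The trapping region can be reached from $\ell^*$ in one perturbed step. Let $I=2D+\gamma_J$, and let $\chi\in\R^8$ be the unit vector of the arc $\beta_+$. Define $\hat\ell=\ell^*+\nabla\xi$ by
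\begin{equation}\label{eq:kick}
\nabla^\top\bigl(\e^{\ell^*}\odot(\one+\nabla\xi)-\e^{\ell^*}\bigr)=-I\,\nabla^\top\chi .
\end{equation}
This is \eqref{eq:coret} at $\ell^*$ with $w(t)$ replaced by $w(t)-I\chi$. Since $I=O(D)$ and $\alpha_\pm^*\approx-2D$, the proof of \eqref{eq:t} gives $t\approx(1,1)$. Thus $\hat\ell$ has $\beta_+\approx-I$, $\beta_-\approx0$ and $p_\pm,q_\pm\approx\log(1+\eta)$, and hence $\alpha_+\approx\gamma_J$. So $\hat\ell\in\operatorname{int}\Omega_+$.

From now on $D$ is fixed. Call a finite or infinite sequence in $\mathcal A$ a \emph{$\theta$-chain} if
\[
\ell^0=\ell^*,\qquad\norm{\ell^1-\hat\ell}_\infty\le\theta,\qquad\norm{\ell^{k+1}-\Phi(\ell^k)}_\infty\le\theta\quad(k\ge1).
\]
The compact set $\{\hat\ell\}\cup\Phi^T(\Omega_+\cup\Omega_-)$ lies in the interior of $\Omega_+\cup\Omega_-$, and $\Phi$ is uniformly continuous on compact sets. We can therefore fix $\theta>0$ and a compact set $\mathcal K\subset\mathcal A$ such that
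\begin{equation}\label{eq:chain}
\text{every $\theta$-chain stays in $\mathcal K$ and lies in $\Omega_+\cup\Omega_-$ at all times }k\equiv1\pmod T .
\end{equation}

\subsection{Embedding into a transport plan}

Multiplying $P^*$, $a$ and $b$ by a common factor does not change \eqref{eq:proj}, so we ignore the normalization of the mass for now. Let $\lambda\ge1$, let $M$ be a positive integer, and put $\nu=n+m$ and $W=\nu^4$. We call a positive $n\times m$ matrix $P^*$ a \emph{$(\lambda,M)$-realization} if it has the following properties.
\begin{enumerate}
\item[(R1)] The rows and columns are partitioned into seven trees $\mathcal T_v$, one for each vertex $v$ of $\mathcal G$. The edges of these trees, called \emph{heavy} entries, have values at least $W$.
\item[(R2)] Each arc $e$ from $v$ to $v'$ is represented by an entry with row in $\mathcal T_v$, column in $\mathcal T_{v'}$ and value $\exp(\ell_e^*)$. A ninth entry $c$, of value $I/\lambda$, represents the reversal of $\beta_+$ in the same way.
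\item[(R3)] All other entries are at most $1/W$.
\item[(R4)] The row of $c$ is the tip of a path of $4M$ heavy entries. Only the other end of this path, its \emph{base}, may meet further heavy entries or the eight entries representing arcs.
\end{enumerate}

\begin{lemma}\label{lem:embed}
There are absolute constants $\lambda$ and $M_0$ with the following property. If $M\ge M_0$ and $P^*$ is a $(\lambda,M)$-realization, then there is a starting point with $\norm{X^0}_\infty\le\sqrt{\lambda/M}$ such that $(X^k)$ is bounded and $\norm{X^k}_\infty\ge1$ for all $k\equiv1\pmod T$.
\end{lemma}

\begin{proof}
Write $X^k_{ij}=\phi^k(i)-\phi^k(j)$. Define $\delta>0$ by $M(h(\delta)+h(-\delta))=\lambda$; then $\delta\le\sqrt{\lambda/M}$. On the way from the base to the tip of the path in (R4), exactly $2M$ entries lead from a row to a column. Give $X^0$ the values $\delta,-\delta,\delta,\dots,-\delta$ on these and the value zero on the other entries of the path, and let $\phi^0=0$ at the base and off the path. Then $\phi^0$ takes values in $\{0,-\delta\}$ and vanishes at the tip. In particular $\norm{X^0}_\infty\le\delta$.

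Choose a root $o_v$ in each tree, taking the base as the root of its tree, and put
\[
\ell^k:=\ell^*+\nabla\bigl(\phi^k(o_v)\bigr)_v\in\mathcal A,\qquad
d^k(z):=\phi^k(z)-\phi^k(o_v)\quad\text{for }z\in\mathcal T_v .
\]
In this proof, $O(\cdot)$ and $o(1)$ refer to $M\to\infty$ with $\lambda$ fixed. They are uniform in $k$ and in the realization; note that $\nu\ge4M$. We show by induction on $k$ that
\begin{equation}\label{eq:IH}
\ell^0,\dots,\ell^k\ \text{is a $\theta$-chain},\qquad\text{and}\qquad\abs{d^l}\le\lambda+1\ \text{ for }l\le k .
\end{equation}
This is clear for $k=0$. Assume it for some $k$. By \eqref{eq:chain}, $\norm{X^l}_\infty=O(1)$ for $l\le k$.

\emph{Heavy entries.}
Let $l\le k$. By \eqref{eq:proj} and \eqref{eq:linear}, $\norm{X^{l+1}-X^l}_\infty=O(\nu)$, so $\abs{Q^l-P^*}\le O(\nu)P^*$. The sum of $\abs{Q^l-P^*}$ is thus $O(1/\nu)$ over the entries in (R3) and $O(\nu)$ over those in (R2).

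By \eqref{eq:Q}, $Q^l-P^*$ has zero row and column sums. Viewed as a flow from rows to columns, it therefore has zero net flow out of every set of vertices. Deleting a heavy entry $e$ splits its tree into two parts, and $e$ is the only heavy entry leaving either part. Hence $Q_e^l-P_e^*=O(\nu)$. Dividing by $P_e^*\ge\nu^4$ gives
\begin{equation}\label{eq:heavy}
X_e^{l+1}=h(X_e^l)+O(\nu^{-3})\qquad\text{for every heavy entry $e$ and all }l\le k .
\end{equation}
Summing \eqref{eq:heavy} for $l=0$ along the trees, we find that $d^1=o(1)$ off the path, that $d^1\in[-\lambda-o(1),o(1)]$ on the path, and that $d^1=-\lambda+o(1)$ at the tip. Moreover, $X^1_e=O(1/M)$ on the path, and $X^1_e=O(\nu^{-3})$ on the other heavy entries.

Let $s_l$ be the sum of $\abs{X_e^l}$ over all heavy entries. Since $h(x)\le x^2$ on $[-1,1]$, \eqref{eq:heavy} gives $s_2=O(1/M)$ if $k\ge1$, and then $s_{l+1}\le s_l^2+O(\nu^{-2})$ for $2\le l\le k$. Hence $\abs{d^l}\le s_l=O(1/M)$ for $2\le l\le k+1$. This proves the second part of \eqref{eq:IH} for $k+1$. It also shows that, for $l\le k+1$,
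\begin{equation}\label{eq:special}
\begin{aligned}
X_e^l&=\ell^l_e-\ell^*_e+o(1)\qquad\text{for the eight arcs $e$},\\
X_c^l&=-(\ell^l-\ell^*)_{\beta_+}-\lambda\,1_{\{l=1\}}+o(1).
\end{aligned}
\end{equation}

\emph{The network.}
Write $\ell^{k+1}-\ell^k=\nabla\xi$ and $\Xi=1+\norm{\nabla\xi}_\infty$. The net flow of $Q^k-P^*$ out of each of the seven trees is zero. With \eqref{eq:special}, this gives
\[
\nabla^\top\bigl(\e^{\ell^k}\odot(\one+\nabla\xi)-\e^{\ell^*}\bigr)=(Q_c^k-P_c^*)\,\nabla^\top\chi+o(1)\,\Xi,
\]
where
\[
Q_c^k-P_c^*=\frac I\lambda\Bigl(\e^{X_c^k}\bigl(1+X_c^{k+1}-X_c^k\bigr)-1\Bigr).
\]
Insert \eqref{eq:special}, using $X^0_c=0$ for $k=0$ and $\lambda\e^{-\lambda}\le1$ for $k=1$. For large $M$ we obtain
\[
\bigl\lvert Q_c^k-P_c^*+I\,1_{\{k=0\}}\bigr\rvert\le c_1\,\Xi/\lambda,
\]
with $c_1$ depending only on $I$ and $\mathcal K$. So $\xi$ solves \eqref{eq:kick} if $k=0$, and \eqref{eq:core} at $\ell^k$ if $k\ge1$, with a residual of at most $(c_1/\lambda+o(1))\,\Xi$.

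For $\ell\in\mathcal K$, the matrices $\nabla^\top\diag(\e^\ell)\nabla$ are uniformly invertible modulo constants, and the exact solutions are uniformly bounded. Hence $\nabla\xi$ differs from the exact step by at most $(c_2/\lambda+o(1))\,\Xi$, where $c_2$ again depends only on $I$ and $\mathcal K$. Choose first $\lambda$ and then $M_0$ large enough. Then $\Xi$ is bounded in terms of $I$ and $\mathcal K$, and the difference is at most $\theta$. This completes the induction.

By \eqref{eq:chain} and \eqref{eq:IH}, the sequence $(X^k)$ is bounded. For $k\equiv1\pmod T$, one of the coordinates $\alpha_\pm$ of $\ell^k$ is at least $4D$, while $\alpha^*_\pm<0$. So \eqref{eq:special} gives $\norm{X^k}_\infty\ge1$.
\end{proof}

\subsection{Choice of the cost}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(i)]
Let $M=\lfloor(\min\{n,m\}-7)/2\rfloor$. Start with seven trees, each consisting of one row and one column. In the tree at the head of $\beta_+$, attach to the row a path with $4M$ edges; this uses $2M$ further rows and $2M$ further columns. Attach all remaining rows and columns as leaves to another tree. Assigning values according to (R1)--(R3) gives a $(\lambda,M)$-realization. Normalize it to a matrix $P^*$ of mass one, let $a$ and $b$ be its marginals, and put $C=-\eps\log P^*\ge0$. Then $y^*=0$, and for $M\ge M_0$ Lemma~\ref{lem:embed} gives the required starting point at distance at most $\eps\sqrt{\lambda/M}$.
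\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(ii)]
Let $L$ be a large even integer. We write points in the plane of the first two coordinates as pairs. The grid graph on $\{1,\dots,L\}^2\times\{0,\dots,L-1\}^{d-2}$ has a Hamiltonian cycle. By the symmetry of the grid, we may assume that the cycle contains the edge from the corner $(1,1)$ to $(2,1)$. Delete this edge from the cycle, and add
\begin{itemize}
\item the boundary of the rectangle $[0,4]\times[-2,0]$;
\item its midline from $A=(0,-1)$ to $B=(4,-1)$;
\item the segments from $(1,0)$ to $(1,1)$ and from $(2,0)$ to $(2,1)$.
\end{itemize}
Assign $\alpha_+$ to the unit segment $(3,0)\to(2,0)$, $\beta_+$ to $(2,0)\to(1,0)$, and $c$ to $(2,1)\to(2,0)$. Assign $\alpha_-,\beta_-$ to two unit segments of the bottom side and $p_\pm,q_\pm$ to the four unit segments of the midline, directed as in $\mathcal G$.

Dilate this figure by the factor $10$ and subdivide it into edges of length one. The result is an induced subgraph of $\mathbb Z^d$ with $\nu=O(L^d)$ vertices. Take its vertices with even coordinate sum as rows and the others as columns. A row and a column that are not adjacent have distance at least $\sqrt3$. In each of the nine assigned segments, one of the two central edges leads from a row to a column in the assigned direction; select it. The remaining edges form seven trees, and (R4) holds with $M=L^d$ along the dilated Hamiltonian path.

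Move the row of each selected edge $e$ away from its column, along its segment, by a distance $\tau_e$. Let $z_i$ and $z_j'$ be the resulting positions of the rows and columns, and put
\[
P^*_{ij}=W^{\,7-6\norm{z_i-z'_j}_2^r},\qquad W=\nu^4 .
\]
Choose $\tau_e$ so that the selected entry has the value required in (R2). These nine values do not depend on $L$, so $\tau_e\to(7/6)^{1/r}-1$ as $L\to\infty$, and $0<\tau_e<0.17$ for large $L$. The tree edges then have length at most one, which gives (R1). Non-adjacent pairs have distance at least $\sqrt3-0.17>4/3$, which gives (R3). So $P^*$ is a $(\lambda,L^d)$-realization.

Let $x_i$ and $x_j'$ be the points $z_i$ and $z_j'$ multiplied by $(6\eps\log W)^{1/r}$. Then $P^*=W^7\exp(-C/\eps)$ with $C_{ij}=\norm{x_i-x_j'}_2^r$. After normalization, $P^*$ is therefore the optimal plan for its own marginals. The points fit into a translate of $[0,1]^d$ if $20L(6\eps\log W)^{1/r}\le1$. For small $\eps$ this allows an even $L$ of order $(\eps\log(1/\eps))^{-1/r}$, with a constant depending only on $d$. Lemma~\ref{lem:embed} gives the required starting point at distance at most $\eps\sqrt{\lambda/L^d}$.
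\end{proof}

\section{Conclusion}\label{sec:conclusion}

The worst-case convergence radius of the undamped Sinkhorn--Newton method is of order $\eps/\sqrt{\min\{n,m\}}$. For the quadratic cost in dimension $d\ge2$, the worst case over all meshes and marginals is of order $\eps^{1+d/4}$, up to a power of $\log(1/\eps)$. We have not determined whether this logarithmic factor is needed, nor whether the exponent $5/4$ is optimal for $d=1$. All results assume that the Newton systems are solved exactly; they do not bound the number of conjugate gradient steps.

\end{document}
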